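\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\qu}{\mathcal Q}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof that Mixed-integer Quadratic Programming is in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decision version of \emph{mixed-integer quadratic programming (MIQP)} asks whether a rational polyhedron contains a mixed-integer point that satisfies one given quadratic inequality. Del~Pia, Dey and Molinaro proved that every feasible instance has a solution of polynomial size, so that the problem is in NP. We give a short elementary proof of their theorem. Its main step is an exchange argument: if a quadratic inequality has a non-negative integer solution, then it has one whose gradient is small on its support. Fixing these entries of the gradient leaves an integer linear program of polynomial size.
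\end{abstract}

\section{Introduction}

In \emph{mixed-integer quadratic programming (MIQP)} one minimizes a quadratic function, not necessarily convex, over those points of a polyhedron whose first $p$ coordinates are integers. The associated decision problem asks whether the set $\F=\F(H,c,d,A,b)$ of solutions of
\begin{equation}\label{eq:miqp}
\begin{aligned}
&\qu(x):=x^\top Hx+c^\top x+d\le 0\\
&Ax\le b\\
&x\in\Z^p\times\R^{n-p}
\end{aligned}
\end{equation}
is non-empty. The case $p=n$ is \emph{integer quadratic programming (IQP)}.

Membership in NP is classical for integer linear programming~\cite{BT,GS,Pap} and is due to Vavasis~\cite{Vav} for continuous quadratic programming. Del~Pia, Dey and Molinaro~\cite{DDM} established it for \eqref{eq:miqp} by a detailed study of the form $x^\top Hx$ on the recession cone of the polyhedron. We show that this study can be replaced by comparing one extremal solution with its neighbors in the integer lattice.

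\subsection{Statement of result and discussion}

By the \emph{complexity} of a rational number, vector or matrix, or of a finite list of these, we mean the length of its binary encoding. We prove the main theorem of~\cite{DDM} in full generality.

\begin{theorem}[Del~Pia, Dey and Molinaro]\label{thm:main}
There is a polynomial $f$ with the following property. Let $n\ge1$ and $0\le p\le n$, and let $H\in\Q^{n\times n}$, $c\in\Q^n$, $d\in\Q$, $A\in\Q^{m\times n}$ and $b\in\Q^m$ have total complexity $\phi$. If $\F(H,c,d,A,b)\neq\emptyset$, then this set contains a rational point of complexity at most $f(\phi)$.
\end{theorem}

\begin{corollary}[\cite{DDM}]
Deciding the feasibility of \eqref{eq:miqp} is NP-complete, both in general and for $p=n$.
\end{corollary}

\begin{proof}
The point given by Theorem~\ref{thm:main} is a certificate that can be checked in polynomial time. The instances with $p=n$ and $\qu\equiv0$ include 0-1 integer programming, which is NP-hard~\cite{Karp}.
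\end{proof}

Our proof reduces \eqref{eq:miqp} first to the pure integer case, then to a single quadratic inequality over $\Z^n_+$, and finally to an integer linear system. It relates to earlier work as follows.

\begin{enumerate}
\item \emph{The original proof.} The argument of~\cite{DDM} is the only earlier proof of the full statement that we know. It writes the mixed-integer points of a pointed polyhedron as a union of polytopes plus integer cones. It slices the cones by normalizing hyperplanes and subdivides them recursively, until every face that contains a non-trivial zero of $x^\top Hx$ has such a zero as an extreme ray. It then treats directions of negative, zero and positive curvature separately, and it invokes Vavasis' theorem at several points. We keep from~\cite{DDM} the idea of using integer cones to pass to $\Z^n_+$, for which we need only the textbook pure integer decomposition. The hyperplanes, the subdivision and the three cases all disappear, and Vavasis' theorem is obtained as the case $p=0$.

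\item \emph{Gradients at optimal solutions.} Lokshtanov~\cite{Lok} (see also Zemmer~\cite{Zem}) used the fact that if $x$ is optimal for an IQP and $x\pm h$ are both feasible, then $|\nabla\qu(x)^\top h|\le h^\top Hh$. Ari and Hildebrand~\cite{AH} fix all such derivatives at once and are left with an integer linear program. Our Lemma~\ref{lem:orthant} uses the same linearization. Their gradient bound requires an optimal solution, and unbounded instances receive a separate analysis in~\cite{AH}. Ari, Del~Pia and Hildebrand~\cite[Lemma~3.1]{ADH} adapt Lokshtanov's method to obtain small integer solutions of a strict quadratic inequality, even with algebraic coefficients, but in fixed dimension. The step that appears to be new here is Lemma~\ref{lem:exchange}, a gradient bound that requires only feasibility. Its two devices are familiar in continuous optimization: points of least norm appear in Blum and Oettli's proof of the Frank--Wolfe theorem~\cite{BO}, and weight is shifted between two coordinates by Motzkin and Straus~\cite{MS}.

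\item \emph{Continuous variables.} We remove these at the outset, in Proposition~\ref{prop:denominator}. Its proof is essentially the argument of Vavasis~\cite{Vav}, together with the observation that the resulting denominator does not depend on the integral right-hand sides. Common denominators are also used for MIQP over polytopes in~\cite[Section~4]{AH}.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and proves the two standard facts behind the first two reductions. Section~\ref{sec:proof} contains the exchange argument and the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\Z_+$ for the non-negative integers and $e^j$ for the $j$-th unit vector. Convex and conic hulls are denoted by $\conv$ and $\cone$. Inequalities, floors and ceilings of vectors are taken componentwise.

As in~\cite{DDM}, an object obtained from data $\mathcal O$ is called \emph{$\mathcal O$-small} if its complexity is bounded by a polynomial in the complexity of $\mathcal O$, the polynomial being the same for all instances. This relation is transitive. Smallness is preserved by taking a determinant, by clearing denominators, and by a fixed number of matrix additions and multiplications~\cite[Chapter~3]{Sch}.

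\subsection{Quadratic programming and small denominators}

The point in the next proposition may be very large. Only its denominator is controlled.

\begin{proposition}\label{prop:denominator}
Suppose that $H,c,d,A,b$ are integral, $H$ is symmetric and $\F\ne\emptyset$. Then there are a point $x^*\in\F$ and an $\{H,A\}$-small positive integer $D$ such that $Dx^*\in\Z^n$.
\end{proposition}

\begin{proof}
Take $\bar x\in\F$ and consider the polytope
\[
P=\{x\in\R^n: Ax\le b,\ \lfloor\bar x\rfloor\le x\le\lceil\bar x\rceil\}.
\]
Since $\bar x\in P\subseteq\Z^p\times\R^{n-p}$, every minimizer of $\qu$ over $P$ belongs to $\F$. Let $x^*$ be a minimizer at which as many of the inequalities defining $P$ as possible are tight. Write $Bx^*=\beta$ for a maximal set, possibly empty, of tight inequalities with linearly independent rows. Both $B$ and $\beta$ are integral.

If $Bh=0$, then $x^*\pm\varepsilon h\in P$ for small $\varepsilon>0$, and therefore $(2Hx^*+c)^\top h=0$. Hence $2Hx^*+c$ lies in the row space of $B$, that is, for some vector $\lambda$,
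\begin{equation}\label{eq:kkt}
K\begin{pmatrix}x^*\\ \lambda\end{pmatrix}=\begin{pmatrix}-c\\ \beta\end{pmatrix},
\qquad\text{where }K=\begin{pmatrix}2H&B^\top\\ B&0\end{pmatrix}.
\end{equation}

We check that $K$ is non-singular. Suppose $2Hh+B^\top\mu=0$ and $Bh=0$. Then $2h^\top Hh=-(Bh)^\top\mu=0$ and $(2Hx^*+c)^\top h=0$, so $\qu$ is constant on the line $x^*+\R h$. The inequalities that are tight at $x^*$ stay tight on this line. If $h\ne0$, then an endpoint of the segment in which the line meets $P$ is a minimizer with an additional tight inequality, a contradiction. So $h=0$, and then $\mu=0$ because the rows of $B$ are independent.

Let $D=|\det K|$. Cramer's rule applied to \eqref{eq:kkt} gives $Dx^*\in\Z^n$. The matrix $K$ has order at most $2n$, and each of its entries is $0$, $\pm1$, or an entry of $2H$ or $A$. Thus $D$ is $\{H,A\}$-small.
\end{proof}

\subsection{Integer linear programming is in NP}

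Apart from linear algebra, the proof of Theorem~\ref{thm:main} quotes only the following two results.
\begin{itemize}
\item Every non-empty rational polyhedron $\{x\in\R^n:Ax\le b\}$, pointed or not, equals $\conv(V)+\cone(W)$ for finite sets $V,W\subseteq\Q^n$, each of whose elements is $\{A,b\}$-small~\cite[Theorem~10.2]{Sch}.
\item (Carath\'eodory) For $W\subseteq\R^n$, every point of $\cone(W)$ is a non-negative combination of at most $n$ elements of $W$~\cite[Corollary~7.1i]{Sch}.
\end{itemize}
They have a classical consequence (compare~\cite[Theorem~17.1]{Sch}), whose proof we include.

\begin{proposition}\label{prop:ilp}
Let $A$ and $b$ be rational, and let $x\in\Z^n$ satisfy $Ax\le b$. Then there are $\{A,b\}$-small $u\in\Z^n$ and $R\in\Z^{n\times n}$ such that
\[
Au\le b,\qquad AR\le0,\qquad x=u+Ry\ \text{ for some }y\in\Z^n_+.
\]
In particular, the system has an $\{A,b\}$-small integer solution, namely $u$.
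\end{proposition}

\begin{proof}
Take $V$ and $W$ as above, and clear denominators so that the vectors in $W$ are integral. By Carath\'eodory's theorem, $x=v+R\mu$, where $v\in\conv(V)$, $\mu\in\R^n_+$, and each column of $R$ is zero or belongs to $W$. These columns are recession directions, so $AR\le0$. Put $y=\lfloor\mu\rfloor$ and
\[
u=x-Ry=v+R(\mu-y).
\]
The first expression shows that $u$ is integral. The second shows that $Au\le b$ and that $\|u\|_\infty\le\max_{v'\in V}\|v'\|_\infty+n\max_{i,j}|R_{ij}|$. Hence $u$ is $\{A,b\}$-small.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first treat a single quadratic inequality over $\Z^n_+$. In the next two lemmas,
\[
g(y)=y^\top My+a^\top y+\alpha,
\]
where $M\in\Z^{n\times n}$ is symmetric, $a\in\Z^n$ and $\alpha\in\Z$. Let $L$ be the largest absolute value among $1$, $\alpha$ and the entries of $M$ and $a$.

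\begin{lemma}[Exchange lemma]\label{lem:exchange}
If $g\le0$ has a solution in $\Z^n_+$, then it has a solution $y\in\Z^n_+$ such that
\[
|(My)_j|\le15L\qquad\text{whenever }y_j>0.
\]
\end{lemma}

\begin{proof}
Let $t$ be the least coordinate sum of a solution in $\Z^n_+$. Among the finitely many solutions with sum $t$, let $y$ be one that minimizes $g$. Put $w=My$ and $S=\{i:y_i>0\}$, and fix $j\in S$. If $t\le2$, then $|w_j|\le2L$, so assume $t\ge3$. We apply the identity
\[
g(y+h)=g(y)+2w^\top h+h^\top Mh+a^\top h
\]
to two kinds of steps $h$.

\emph{Removing a unit.} The point $y-e^j\in\Z^n_+$ has sum $t-1$, so it is not a solution. Hence $0<g(y-e^j)\le g(y)-2w_j+2L$, that is,
\begin{equation}\label{eq:remove}
2w_j-2L<g(y).
\end{equation}
Since $g(y)\le0$, this gives $w_j<L$.

\emph{Moving a unit.} For $i\in S$, the point $y-e^i+e^j\in\Z^n_+$ has sum $t$. Its value is at least $g(y)$, since otherwise it would be a solution contradicting the choice of $y$. Hence $0\le2(w_j-w_i)+4L+2L$, that is, $w_i\le w_j+3L$. Therefore
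\begin{equation}\label{eq:move}
g(y)=\sum_{i\in S}(w_i+a_i)\,y_i+\alpha\le t\,(w_j+4L)+L.
\end{equation}

Combining \eqref{eq:remove} and \eqref{eq:move} yields $(t-2)\,w_j>-(4t+3)L$. For $t\ge3$ we have $4t+3\le15(t-2)$, and so $w_j>-15L$.
\end{proof}

This is where it matters that there is only one quadratic inequality: a step that lowers $g$ cannot violate another one. With two such inequalities Theorem~\ref{thm:main} fails, as Pell-type equations show~\cite{Lag}.

\begin{lemma}\label{lem:orthant}
If $g\le0$ has a solution in $\Z^n_+$, then it has an $\{M,a,\alpha\}$-small solution in $\Z^n_+$.
\end{lemma}

\begin{proof}
Let $y$ be given by Lemma~\ref{lem:exchange}, and put $w=My$ and $S=\{j:y_j>0\}$. Consider the following \emph{linear} system in the unknown $z$:
\begin{equation}\label{eq:linear}
\begin{aligned}
&z_j=0&&\text{for }j\notin S,\\
&z_j\ge0,\quad (Mz)_j=w_j&&\text{for }j\in S,\\
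&\sum_{j\in S}(w_j+a_j)\,z_j+\alpha\le0.
\end{aligned}
\end{equation}
Whenever $z$ satisfies the first two lines, the left-hand side of the third equals $g(z)$. Thus $y$ is an integer solution of \eqref{eq:linear}, and every solution $z$ satisfies $z\ge0$ and $g(z)\le0$. The system involves $w_j$ only for $j\in S$, and these are integers of absolute value at most $15L$. So the system is $\{M,a,\alpha\}$-small, and by Proposition~\ref{prop:ilp} it has an $\{M,a,\alpha\}$-small integer solution.
\end{proof}

It remains to put the three reductions together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, small means $\{H,c,d,A,b\}$-small. Replacing $H$ by $(H+H^\top)/2$ and clearing denominators leaves $\F$ unchanged, so we may assume that $H$ is symmetric and all data are integral.

Take $x^*$ and $D$ from Proposition~\ref{prop:denominator}. Let $T$ be the diagonal matrix whose first $p$ diagonal entries are $1$ and whose other diagonal entries are $1/D$. Then
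\[
x^*\in T\Z^n\subseteq\Z^p\times\R^{n-p}.
\]
Apply Proposition~\ref{prop:ilp} to the integer solution $T^{-1}x^*$ of the system $(AT)\,\xi\le b$. We obtain small $u\in\Z^n$ and $R\in\Z^{n\times n}$ with $ATu\le b$ and $ATR\le0$. For every $y\in\Z^n_+$, the point
\[
x(y):=T(u+Ry)
\]
therefore satisfies the linear and the integrality constraints of \eqref{eq:miqp}. Moreover, $x^*=x(y^*)$ for some $y^*\in\Z^n_+$.

Now let $g(y)=D^2\qu(x(y))$. Then $g(y)=y^\top My+a^\top y+\alpha$ with
\[
M=D^2R^\top THTR,\qquad a=D^2R^\top T(2HTu+c),\qquad\alpha=D^2\qu(Tu).
\]
These data are small, they are integral because $DT$ is integral, and $M$ is symmetric. Since $g(y^*)=D^2\qu(x^*)\le0$, Lemma~\ref{lem:orthant} provides a small $z\in\Z^n_+$ with $g(z)\le0$. Then $x(z)$ is a small point of $\F$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADH} C.~Ari, A.~Del~Pia and R.~Hildebrand, \emph{Cubic integer programming: unboundedness and the size of optimal solutions}, arXiv:2612.15838, 2026.

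\bibitem{AH} C.~Ari and R.~Hildebrand, \emph{Curvature batching for integer and mixed-integer quadratic programming}, arXiv:2604.04851, 2026.

\bibitem{BO} E.~Blum and W.~Oettli, \emph{Direct proof of the existence theorem for quadratic programming}, Oper. Res. \textbf{20} (1972), 165--167.

\bibitem{BT} I.~Borosh and L.~B.~Treybig, \emph{Bounds on positive integral solutions of linear Diophantine equations}, Proc. Amer. Math. Soc. \textbf{55} (1976), 299--304.

\bibitem{DDM} A.~Del~Pia, S.~S.~Dey and M.~Molinaro, \emph{Mixed-integer quadratic programming is in NP}, Math. Program. \textbf{162} (2017), 225--240; arXiv:1407.4798.

\bibitem{GS} J.~von~zur~Gathen and M.~Sieveking, \emph{A bound on solutions of linear integer equalities and inequalities}, Proc. Amer. Math. Soc. \textbf{72} (1978), 155--158.

\bibitem{Karp} R.~M.~Karp, \emph{Reducibility among combinatorial problems}, in: Complexity of Computer Computations, Plenum Press, 1972, 85--103.

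\bibitem{Lag} J.~C.~Lagarias, \emph{On the computational complexity of determining the solvability or unsolvability of the equation $X^2-DY^2=-1$}, Trans. Amer. Math. Soc. \textbf{260} (1980), 485--508.

\bibitem{Lok} D.~Lokshtanov, \emph{Parameterized integer quadratic programming: variables and coefficients}, arXiv:1511.00310, 2015.

\bibitem{MS} T.~S.~Motzkin and E.~G.~Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. \textbf{17} (1965), 533--540.

\bibitem{Pap} C.~H.~Papadimitriou, \emph{On the complexity of integer programming}, J. ACM \textbf{28} (1981), 765--768.

\bibitem{Sch} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{Vav} S.~A.~Vavasis, \emph{Quadratic programming is in NP}, Inform. Process. Lett. \textbf{36} (1990), 73--77.

\bibitem{Zem} K.~Zemmer, \emph{Integer Polynomial Optimization in Fixed Dimension}, Ph.D. thesis, ETH Z\"urich, 2017.

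\end{thebibliography}

\end{document}
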